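# Exact linear model predictive control laws from unfolded HardTanh networks: finite depth via momentum and sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding the accelerated projected gradient method gives a HardTanh network that has been proposed as an approximation of box-constrained linear predictive control laws. In the first part of this paper we show that this network can be made exact at finite depth, without changing the problem matrices. One list of momentum coefficients, with every step size equal to the standard one or to zero, returns the optimal input sequence for every state and every warm start. No nondegeneracy assumption is needed. In the second part we show that the cost of exactness is governed by the number of distinct eigenvalues of the principal submatrices of the Hessian. For $n$ variables in a cube, arbitrary linear terms, and almost every Hessian with condition number at most $2$, the least number of gradient evaluations is $n2^{n-1}+O(n^3\log 2n)$. For some structured Hessians, polynomial depth suffices even though the law has $3^n$ regions.

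## 1. Introduction

Linear model predictive control (MPC) with bounded inputs solves a box-constrained quadratic program (QP) at each sampling time. The Hessian is fixed, and the state enters only through the linear term. The QP can be solved on-line by an iterative method. Alternatively, its piecewise affine solution map can be computed off-line [2].

Lupu and Necoara [1] associate a HardTanh network with each approach. Their generic network encodes the explicit solution and is exact. Their unfolded network, U-HTNN, has one layer per iteration of accelerated projected gradient descent (APGD) and is offered as an approximation. We ask whether the unfolded network can itself be exact when only its step sizes and momentum coefficients are tuned, and how deep it must then be.

*Related work:* The exact finite networks in [1, 3, 4] are assembled from the affine pieces of the function they represent. Drummond et al. [5] give an exact implicit network, whose finite truncations are approximations. Unfolded solvers and learned parameter schedules are developed further in [6, 7, 8], again to obtain small errors.

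Without constraints, it is classical that gradient descent terminates when its step sizes run through the reciprocal eigenvalues of the Hessian; see Young [9] for this polynomial viewpoint. With bounds, finite methods such as [10, 11] inspect the iterate and branch on its active set. Closest to our choice of steps is the work of Ablin et al. [12] on the Lasso. They use the largest eigenvalue of the submatrix selected by the current support, and obtain improved rates.

An unfolded network must use the same coefficients for every state. It also cannot simply wait for the active set to settle, since identification bounds such as [13] diverge near degenerate states. To our knowledge, no exact state-independent APGD schedule was known for general box-constrained QPs.

*Contributions:* We prove that an exact schedule always exists (Theorem 1), and give lower bounds on its length (Theorems 2 and 3). For generic well-conditioned Hessians, the bounds on gradient evaluations agree even in the leading constant.

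The main observation is that momentum and HardTanh together produce a gradient step that limits the movement of each coordinate by its distance to the boundary. This resembles Dikin's affine scaling [14]. We show that a short run of deliberately unstable steps of this kind drives all nearly active coordinates close to their bounds. Steps built from Chebyshev polynomials then treat the remaining coordinates. We repeat this one scale at a time, in the spirit of the layering of Vavasis and Ye [15]. The lower bounds use the standard residual polynomial argument, as in [16].

| Hessian and starting point | Lower bound | Upper bound |
|---|---|---|
| Any Hessian, all starts | $\lvert\Lambda\rvert$ | $rn\lvert\Lambda\rvert+O(\kappa n^3\log 2n\kappa)$ |
| Generic, all starts | $n2^{n-1}$ | $rn2^{n-1}+O(\kappa n^3\log 2n\kappa)$ |
| Generic with $\kappa\le2$, all starts | $n2^{n-1}$ | $n2^{n-1}+O(n^3\log 2n)$ |
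| Generic in family (10), zero start | $n2^{n-2}$ | $n2^{n-1}+O(n^3\log 2n)$ |

*Table 1: Gradient evaluations needed for exactness on $[-1,1]^n$ for all linear terms. Here $\Lambda$ is the set of eigenvalues of all principal submatrices, $\kappa$ is the condition number, and $r\le\lceil\pi\sqrt\kappa/4\rceil$.*

*Contents.* Section 2 fixes the setting. Section 3 constructs the exact network, and Section 4 proves the lower bounds. Section 5 gives examples.

## 2. Linear MPC and its unfolded network

Consider the system $x(t+1)=Ax(t)+Bu(t)$ with $x(0)=x_0\in\mathbb X$, horizon $N$, quadratic weights $Q,R,P$, and bounds on the $n_u$ inputs. Eliminating the states gives a QP in $n=Nn_u$ variables:

$$
\min_{u\in\mathcal B}\ f(u)=\tfrac12u^THu+q(x_0)^Tu,\qquad \mathcal B=\prod_{i=1}^n[\underline u_i,\overline u_i]. \tag{1}
$$

Here $q$ is linear and $H\succ0$. Let $\mu$ and $L$ be the smallest and largest eigenvalues of $H$, and put $\kappa=L/\mu$. The box has diameter $D<\infty$ and shortest side $w>0$. Unmarked norms are Euclidean or spectral.

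Define the slacks
$$d_i(u)=\min(u_i-\underline u_i,\ \overline u_i-u_i).$$
Write $u^*=u^*(x_0)$ for the minimizer, $d^*=d(u^*)$ and $g^*=\nabla f(u^*)$. By optimality, $g_i^*=0$ if $d_i^*>0$. Moreover, $g_i^*\ge0$ at a lower bound and $g_i^*\le0$ at an upper bound.

### 2.1. Free sets and their spectra

The *free set* of $x_0$ is $\{i:d_i^*>0\}$. The state is *nondegenerate* if $g_i^*\ne0$ for every other index. For an index set $F$, we always denote its complement by $O$. For a family $\mathcal F$ of index sets, put

$$
\Lambda_j(\mathcal F)=\bigcup_{F\in\mathcal F,\ |F|=j}\operatorname{spec}(H_{FF}),\qquad
\Lambda(\mathcal F)=\bigcup_j\Lambda_j(\mathcal F).
$$

These are subsets of $[\mu,L]$, and $\Lambda_0(\mathcal F)=\emptyset$.

For $0<\gamma\le1$, call $(\mathcal F,\gamma)$ *admissible* if, for every $x_0\in\mathbb X$ and every nonempty $F$,

$$
\max_{i\notin F}d_i^*<\gamma\min_{i\in F}d_i^*\quad\Longrightarrow\quad F\in\mathcal F. \tag{2}
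$$

An empty maximum is zero. The family of all index sets is admissible with $\gamma=1$, for any $\mathbb X$. On a polytope, only the free sets that occur are needed.

**Lemma 1.** *Let $\mathbb X$ be a polytope and $\mathcal F$ the family of free sets of its states. Then $(\mathcal F,\gamma)$ is admissible for some $\gamma$.*

*Proof.* The map $x_0\mapsto d^*$ is continuous and piecewise affine [2]. Its image is therefore a finite union of polytopes in the nonnegative orthant. If the image is $\{0\}$, there is nothing to prove. Otherwise, let $m_-$ and $m_+$ be the smallest positive entry and the largest entry among all their vertices. Set $\gamma=m_-/(nm_+)$.

Suppose $d^*$ satisfies the inequality in (2). Write it as a convex combination of the vertices of one polytope. Let $t$ be the total weight of the vertices that have a positive entry outside $F$. Then
$$m_-t\le\sum_{i\notin F}d_i^*<n\gamma\min_{i\in F}d_i^*,$$
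so $m_+t<\min_{i\in F}d_i^*$. Dropping these vertices and renormalizing gives a point of the same polytope with support exactly $F$. Thus $F\in\mathcal F$. ∎

### 2.2. Unfolded accelerated projected gradient

A *schedule* of depth $K$ is a list of pairs $(\alpha_k,\beta_k)$, $0\le k<K$, with $\alpha_k\ge0$ and $\beta_k\in\mathbb R$. Starting from $u^{-1}=u^0\in\mathcal B$, it computes

$$
y^k=u^k+\beta_k(u^k-u^{k-1}),\qquad
u^{k+1}=\Pi_{\mathcal B}\big(y^k-\alpha_k\nabla f(y^k)\big). \tag{3}
$$

The projection $\Pi_{\mathcal B}$ is the HardTanh activation. Thus (3) is the U-HTNN of [1], of width $2n$, with its trainable matrices fixed at the true problem data.

A layer with $\alpha_k>0$ is a *gradient layer*. Only these layers multiply by $H$. A schedule is *exact* if $u^K=u^*(x_0)$ for all $x_0\in\mathbb X$ and all $u^0\in\mathcal B$.

Every block constructed below begins with $\beta=0$. Concatenating blocks therefore composes their maps.

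**Lemma 2.** *There is a block of $\lceil4\sqrt\kappa\rceil$ layers, all with step size $1/L$, that reduces $\|u-u^*\|$ by at least half for every $u\in\mathcal B$ and every $x_0$.*

*Proof.* FISTA has the form (3), with step size $1/L$ and universal momentum coefficients. By [17, Theorem 10.34],
$$f(u^k)-f(u^*)\le \frac{2L\|u^0-u^*\|^2}{(k+1)^2}.$$
The left side is at least $\frac\mu2\|u^k-u^*\|^2$. ∎

We call this a *halving block*.

## 3. Unfolded HardTanh networks for exact representation of MPC laws

In this section we construct two further blocks and combine them with halving blocks. The state $x_0$ is arbitrary throughout, and no coefficient depends on it.

### 3.1. A saturated gradient step from momentum

For $c\ge0$, let $\operatorname{sat}(v,c)$ clip each $v_i$ to $[-c_i,c_i]$. Define

$$
S_{h,\varepsilon}(u)=u-\operatorname{sat}\big(h\nabla f(u),\ \varepsilon d(u)\big).
$$

This map fixes $u^*$, because $d_i^*=0$ or $g_i^*=0$ for each $i$.

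**Lemma 3.** *Let $0<\varepsilon\le1$ and $t=hL/\varepsilon\ge1$. The six layers*

$$
(1/L,0),\quad(0,-1),\quad(0,-t),\quad(0,-1),\quad(0,1),\quad(0,-1-\varepsilon)
$$

*map every $u\in\mathcal B$ to $S_{h,\varepsilon}(u)$.*

*Proof.* Put $J=\mathcal B-u$ and $g=\nabla f(u)$. For boxes containing zero, the composition of two projections is the projection onto their intersection. Also, the layer $(0,-1)$ swaps the two stored iterates.

The first layer gives $b=u+\Pi_J(-g/L)$. After a swap, the third gives
$$c=\Pi_{\mathcal B}(u+t(b-u))=u+\Pi_J\Pi_{tJ}(-tg/L)=u+\Pi_J(-tg/L).$$
After another swap, the fifth gives
$$c'=\Pi_{\mathcal B}(2u-c)=u+\Pi_J\Pi_{-J}(tg/L)=u+\operatorname{sat}(tg/L,d(u)).$$
The stored pair is now $(u,c')$. The sixth layer projects $u-\varepsilon(c'-u)=S_{h,\varepsilon}(u)$, which already lies in $\mathcal B$. ∎

### 3.2. Absorption of nearly active coordinates

Fix the large step $h_0=8\sqrt n\,\kappa/\mu$. We first study a model of the error. In it, the coordinates in $F$ are unconstrained, and those in $O$ have their optimum at a lower bound.

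**Lemma 4.** *Let $z\in\mathbb R^n$ satisfy $z_F=0$ and $z_O\ge0$. Starting from any $a^0$ with $a_O^0\ge0$, define*

$$
g^k=Ha^k+z,\qquad a_F^{k+1}=a_F^k-h_0g_F^k,\qquad
a_O^{k+1}=a_O^k-\operatorname{sat}(h_0g_O^k,a_O^k). \tag{4}
$$

*Then $a_O^{n^2}=0$.*

*Proof.* We have $0\le a_O^{k+1}\le2a_O^k$, so zero coordinates in $O$ stay zero. Put $j=|F|$. We show that if $a_O^0\ne0$, one of its positive coordinates vanishes within $j+1$ steps. This suffices, since $(n-j)(j+1)\le n^2$.

Suppose none vanishes. Then, for each $i$ in the support of $a_O^0$,

$$
h_0g_i^k<a_i^k,\qquad 0\le k\le j. \tag{5}
$$

Assume first that $j\ge1$. The matrix $M=I-h_0H_{FF}$ is negative definite, and
$$\rho:=\|M^{-1}\|\le \frac1{7\sqrt n\,\kappa}.$$
Solving $g_F^{k+1}=Mg_F^k+H_{FO}(a_O^{k+1}-a_O^k)$ backwards gives

$$
g_F^k=M^{k-j}g_F^j-\sum_{l=k}^{j-1}M^{k-l-1}H_{FO}(a_O^{l+1}-a_O^l).
$$

Since $\|a_O^{l+1}-a_O^l\|\le2^{l-k}\|a_O^k\|$, the sum has norm at most
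$$\frac{\rho L}{1-2\rho}\|a_O^k\|\le2\rho L\|a_O^k\|.$$

All eigenvalues of $M$ are negative, so its characteristic polynomial has positive coefficients. By the Cayley–Hamilton theorem, there are weights $\omega_0,\dots,\omega_j>0$ with sum $1$ such that $\sum_k\omega_kM^k=0$. Put
$$\bar a=\sum_k\omega_ka^k,\qquad \bar g=\sum_k\omega_kg^k=H\bar a+z.$$
The terms $M^{k-j}g_F^j$ cancel in this average. As the vectors $a_O^k$ are nonnegative,

$$
\|\bar g_F\|\le2\rho L\sum_k\omega_k\|a_O^k\|\le2\rho L\|\bar a_O\|_1\le\tfrac27\mu\|\bar a_O\|.
$$

For $j=0$, take $\bar a=a^0$ and $\bar g=g^0$; the bound on $\bar g_F$ is then vacuous.

By (5), $\bar a_O^T\bar g_O\le\|\bar a_O\|^2/h_0\le\frac\mu8\|\bar a_O\|^2$. Using $\bar a^Tz\ge0$, we obtain

$$
\mu\|\bar a\|^2\le\bar a^TH\bar a\le\bar a^T\bar g\le\big(\tfrac27+\tfrac18\big)\mu\|\bar a\|^2.
$$

This contradicts $\bar a_O\ne0$. ∎

We now transfer this to (1). Define the *absorption block* $\Phi$ as $n^2$ successive applications of $S_{h_0,1}$. Put
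$$\ell=2+h_0L,\qquad c_1=\ell^{\,n^2}.$$

**Lemma 5.** *Let $u\in\mathcal B$.*

*(i) We have $\|\Phi(u)-u^*\|\le c_1\|u-u^*\|$.*

*(ii) Let $0<\sigma\le w/2$ and $\tau\ge0$. Suppose that $d_i^*\ge\sigma$ on $F$, that $d_i^*\le\tau$ on $O$, and that $\|u-u^*\|\le\sigma/c_1$. Then*
$$\|\Phi(u)_O-u_O^*\|\le2\sqrt n\,c_1\tau.$$

*Proof.* In each coordinate,
$$|\operatorname{sat}(v,c)-\operatorname{sat}(v',c')|\le|v-v'|+|c-c'|.$$
Since $d$ is $1$-Lipschitz, $S_{h_0,1}$ is $\ell$-Lipschitz. It fixes $u^*$, which proves (i).

For (ii), reflect coordinates so that the lower bound is a nearest bound to $u_i^*$ for each $i\in O$. This preserves the form of the iteration and all constants. Now $g_F^*=0$ and $g_O^*\ge0$.

Let $u^k$ be the point after $k$ saturated steps, and put $e^k=u^k-u^*$. For $k<n^2$ we have $\ell\|e^k\|\le\sigma$. If $i\in F$, then
$$h_0|\nabla_if(u^k)|\le h_0L\|e^k\|\le\sigma-\|e^k\|\le d_i(u^k),$$
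so this coordinate is not saturated. If $i\in O$ and $w_i=\overline u_i-\underline u_i$, then $2e_i^k\le w_i$. Hence
$$d_i(u^k)-e_i^k=\min(d_i^*,\ w_i-2e_i^k-d_i^*)\in[-\tau,\tau].$$

Run (4) with $z=g^*$, $a_F^0=e_F^0$ and $a_O^0=\max(e_O^0,0)$. Put $\Delta_k=\|e^k-a^k\|$. Feasibility gives $e_i^0\ge-\tau$ on $O$, so $\Delta_0\le\sqrt n\tau$. The preceding estimates give
$$\Delta_{k+1}\le\ell\Delta_k+\sqrt n\tau.$$
Since $\ell\ge2$, induction yields $\Delta_k+\sqrt n\tau\le2\sqrt n\,\ell^k\tau$. Finally, $a_O^{n^2}=0$ by Lemma 4. ∎

### 3.3. A spectral filter for the free coordinates

Let $r$ be the least positive integer such that

$$
s:=\sin^2\frac{\pi}{4r}\le\frac1\kappa. \tag{6}
$$

Then $r\le\lceil\pi\sqrt\kappa/4\rceil$, and $r=1$ if $\kappa\le2$.

For $\lambda\in[\mu,L]$, consider the polynomial $\theta\mapsto T_r(1-2s\theta/\lambda)$, where $T_r$ is the Chebyshev polynomial of degree $r$. It equals $1$ at zero, vanishes at $\lambda$, and has modulus at most $1$ on $[0,L]$. Its roots lie in $[\lambda,\lambda/s]$. It is therefore a product of $r$ factors $1-h\theta$ with $s/L\le h\le1/\mu$.

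Given $\Sigma\subset[\mu,L]$ with $|\Sigma|\le n2^n$, list these groups of $r$ steps consecutively, one group for each $\lambda\in\Sigma$. This gives steps $h_1,\dots,h_m$ with $m=r|\Sigma|$. The full product $\prod_l(1-h_l\theta)$ vanishes on $\Sigma$.

Any consecutive run of steps consists of whole groups and at most $2r$ other steps. Each single factor has modulus at most $\kappa$ on $[0,L]$. Thus

$$
\Big|\prod_{l=k}^{k'}(1-h_l\theta)\Big|\le\kappa^{2r},\qquad 0\le\theta\le L. \tag{7}
$$

Set

$$
\varepsilon=\frac1{4r^2n2^n},\qquad c_2=6n\kappa^{2r+1},\qquad c_3=\frac{2c_2}{\varepsilon}.
$$

Define the *filter block*
$$\Psi_\Sigma=S_{h_m,\varepsilon}\circ\dots\circ S_{h_1,\varepsilon},$$
which is the identity if $\Sigma$ is empty. Lemma 3 applies to each step because $\varepsilon\le1/(4r^2)\le s$. Note also that $\varepsilon m\le1/4$.

**Lemma 6.** *Let $u\in\mathcal B$.*

*(i) Let $\delta>0$ and $0\le\tau\le\delta$. Suppose that $\|u-u^*\|\le\delta$, that $d_i^*\ge c_3\delta$ on $F$, and that $d_i^*\le\tau$ and $|u_i-u_i^*|\le\tau$ on $O$. Then*
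$$\|\Psi_\Sigma(u)-u^*\|\le c_2\delta.$$
*If also $\operatorname{spec}(H_{FF})\subseteq\Sigma$, the bound improves to $c_2\tau$.*

*(ii) Without these assumptions, $\|\Psi_\Sigma(u)-u^*\|\le c_2c_3^n\|u-u^*\|$.*

*Proof.* (i) Let $u^k$ be the point after $k$ saturated steps. Put $e^k=u^k-u^*$ and $g^k=\nabla f(u^k)$.

A coordinate in $O$ starts with slack at most $2\tau$. At each step it moves by at most $\varepsilon$ times its current slack. Its total movement is therefore at most
$$2\tau\big((1+\varepsilon)^m-1\big)\le2\tau(\exp(1/4)-1)\le\tau.$$
It follows that
$$\sum_{k=1}^m\|u_O^k-u_O^{k-1}\|\le n\tau,\qquad \|e_O^k\|\le2\sqrt n\tau.$$
Since $g_F^*=0$, we have $g_F^k=H_{FF}e_F^k+H_{FO}e_O^k$. Hence

$$
\|e^k\|\le\|g_F^k\|/\mu+4\sqrt n\,\kappa\tau. \tag{8}
$$

We show by induction that no coordinate in $F$ saturates. Suppose this holds for the first $k$ steps. Then, for $1\le l\le k$,

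$$
g_F^l=(I-h_lH_{FF})g_F^{l-1}+H_{FO}(u_O^l-u_O^{l-1}). \tag{9}
$$

By (7) and $\|g_F^0\|\le L\delta$,
$$\|g_F^k\|\le\kappa^{2r}L(\delta+n\tau)\le2n\kappa^{2r}L\delta.$$
Thus (8) gives $\|e^k\|\le c_2\delta$. If $k<m$ and $i\in F$, then
$$h_{k+1}|g_i^k|\le c_2\delta\le\varepsilon(c_3-c_2)\delta\le\varepsilon d_i(u^k).$$
This closes the induction and proves the first bound.

If $\operatorname{spec}(H_{FF})\subseteq\Sigma$, the contribution of $g_F^0$ to $g_F^m$ in (9) vanishes. Then $\|g_F^m\|\le\kappa^{2r}Ln\tau$, and (8) gives the second bound.

(ii) Put $\delta_0=\|u-u^*\|$, which we may assume positive. The $n+1$ intervals
$$(c_3^k\delta_0,\ c_3^{k+1}\delta_0],\qquad 0\le k\le n,$$
are disjoint, so one of them contains none of the $d_i^*$. For that $k$, apply (i) with $\delta=\tau=c_3^k\delta_0$ and $F=\{i:d_i^*>c_3\delta\}$. ∎

### 3.4. The exact schedule

We can now state the main result. Put

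$$
E=\kappa n^3\log(2n\kappa)+\sqrt\kappa\,\log\frac{D}{w\gamma^n}.
$$

**Theorem 1.** *Let $(\mathcal F,\gamma)$ be admissible, and let $r$ be given by (6). There is an exact schedule with all $\alpha_k\in\{0,1/L\}$ and with at most*

$$
r\sum_{j=1}^n|\Lambda_j(\mathcal F)|+O(E)
$$

*gradient layers. The implied constant is absolute. The total depth is at most six times the number of gradient layers.*

*Proof.* Put
$$\eta=\frac{\gamma}{2\sqrt n\,c_1c_3},\qquad c_4=c_1c_2c_3^n.$$
The schedule begins with $\lceil\log_2(2D/(\eta w))\rceil$ halving blocks. It then runs rounds $j=0,1,\dots,n$. Round $j$ applies:

1. the absorption block $\Phi$;
2. the filter block $\Psi_{\Lambda_j(\mathcal F)}$;
3. $\lceil\log_2(c_4/\eta)\rceil$ halving blocks.

Fix $x_0\in\mathbb X$. For the analysis only, number the coordinates so that $d_1^*\ge\dots\ge d_n^*$. Set
$$\sigma_0=w/2,\qquad \sigma_j=\min(d_j^*,w/2)\quad(1\le j\le n),\qquad \sigma_{n+1}=0.$$
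We claim that after $j$ rounds the current point $u$ satisfies
$$\|u-u^*\|\le\eta\sigma_j.$$
The initial halving blocks ensure this for $j=0$. For the induction, it suffices to show that the error after parts 1 and 2 of round $j$ is at most $c_4\sigma_{j+1}$.

*Case 1: $\sigma_{j+1}\ge\eta\sigma_j$.* The round starts with error at most $\sigma_{j+1}$. Lemmas 5(i) and 6(ii) give the required bound.

*Case 2: $\sigma_{j+1}<\eta\sigma_j$.* Let $F=\{1,\dots,j\}$. Since $\sigma_{j+1}<w/2$, we have $\max_{i\in O}d_i^*=\sigma_{j+1}$. If $j\ge1$, this is smaller than $\gamma d_j^*$, so $F\in\mathcal F$ by (2). Hence $\operatorname{spec}(H_{FF})\subseteq\Lambda_j(\mathcal F)$. This inclusion is trivial for $j=0$.

Apply Lemma 5 with $\sigma=\sigma_j$ and $\tau=\sigma_{j+1}$. The point $v=\Phi(u)$ satisfies
$$\|v-u^*\|\le c_1\eta\sigma_j,\qquad \|v_O-u_O^*\|\le2\sqrt n\,c_1\sigma_{j+1}.$$
Thus Lemma 6(i) applies to $v$ with
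$$\delta=2\sqrt n\,c_1\eta\sigma_j\le\sigma_j/c_3,\qquad \tau=2\sqrt n\,c_1\sigma_{j+1}\le\delta.$$
The error after the filter is at most $2\sqrt n\,c_1c_2\sigma_{j+1}\le c_4\sigma_{j+1}$.

This proves the claim. Since $\sigma_{n+1}=0$, the schedule is exact.

It remains to count layers. By Lemma 3, each saturated step takes six layers, one of which is a gradient layer. The filters use $r\sum_j|\Lambda_j(\mathcal F)|$ such steps, and the absorption blocks use $(n+1)n^2$. Finally,
$$\log c_1=O(n^2\log 2n\kappa),\qquad \log c_2\le\log c_3=O(n+\sqrt\kappa\log2\kappa).$$
By Lemma 2, all halving blocks together have $O(E)$ layers. ∎

**Remark 1.** Taking all index sets and $\gamma=1$ gives a single schedule that solves (1) for every linear term $q\in\mathbb R^n$. On a polytope $\mathbb X$ whose family of free sets is $\mathcal F$, Lemma 1 gives depth at most $6rn|\mathcal F|+O(E)$, with $\gamma$ depending on the problem. In both cases the controller stores only the QP data and a list of scalars. It stores no regions or feedback gains.

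**Remark 2.** Theorem 1 concerns exact arithmetic. It uses negative momentum coefficients, some of which are exponentially large in $n$. The trainable architecture of [1] permits these values, but we make no claim about rounding errors or about whether training finds them.

## 4. Lower bounds on the depth of exact unfolded networks

We next show that the eigenvalues used in the filters cannot be avoided. Associate with a schedule the polynomials $p_{-1}=p_0=1$ and

$$
p_{k+1}(\theta)=(1-\alpha_k\theta)\big((1+\beta_k)p_k(\theta)-\beta_kp_{k-1}(\theta)\big).
$$

By induction, $p_K(0)=1$ and $\deg p_K$ is at most the number of gradient layers.

**Theorem 2.** *Let $\mathcal F^\circ$ be the family of free sets of the nondegenerate states in $\mathbb X$. Every exact schedule has at least $|\Lambda(\mathcal F^\circ)|$ gradient layers.*

*Proof.* Take a nondegenerate state with free set $F$. Start from $u^0=u^*+e$, where $e_O=0$ and $e_F$ is sufficiently small. We claim that for all $k\le K$,
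$$u_O^k=u_O^*,\qquad u_F^k=u_F^*+p_k(H_{FF})e_F.$$
If this holds up to step $k$, then $y_O^k=u_O^*$ and $y^k$ is close to $u^*$. The gradient at $y^k$ has the same strict signs on $O$ as $g^*$, so the projection keeps those coordinates at their bounds. The coordinates in $F$ remain interior and follow the linear recursion. This proves the claim.

Exactness now forces $p_K(H_{FF})=0$. Hence the nonzero polynomial $p_K$ vanishes on $\Lambda(\mathcal F^\circ)$. ∎

**Remark 3.** Without momentum, $p_K(\theta)=\prod_k(1-\alpha_k\theta)$. If all $\alpha_k\le1/L$, this is positive on $[0,L)$. Thus, as soon as $\Lambda(\mathcal F^\circ)$ contains a number below $L$, the step sizes of Theorem 1 cannot give exactness at any depth without momentum.

To count the eigenvalues, consider the family

$$
H(\xi)=\operatorname{diag}(\xi)+\frac1{2n}\mathbf 1\mathbf 1^T,\qquad \xi\in(1,3/2)^n. \tag{10}
$$

Its eigenvalues lie in $(1,2)$, so $\kappa<2$. Call a symmetric matrix *generic* if the $\sum_F|F|=n2^{n-1}$ eigenvalues of its principal submatrices are pairwise distinct.

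**Lemma 7.** *The matrix $H(\xi)$ is generic for almost every $\xi$. Almost every symmetric matrix is generic.*

*Proof.* Suppose the $\xi_i$ are distinct. The equation
$$\sum_{i\in F}\frac1{\lambda-\xi_i}=2n$$
has one solution between each pair of consecutive poles and one above the largest pole. Each solution is an eigenvalue of $H(\xi)_{FF}$, with eigenvector $((\lambda-\xi_i)^{-1})_{i\in F}$. These $|F|$ distinct numbers form its whole spectrum.

Let $F\ne F'$, and assume without loss of generality that some $i$ lies in $F\setminus F'$. Fix all entries of $\xi$ except $\xi_i$. Each eigenvalue of $H(\xi)_{F'F'}$ is then fixed, and solves the equation for $F$ for at most one value of $\xi_i$. Fubini's theorem gives the first statement.

It follows that the discriminant of $\prod_F\det(\lambda I-H_{FF})$ is a nonzero polynomial in the entries of $H$. This gives the second statement. ∎

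The next theorem combines the upper and lower bounds. It also shows that the exponential cost persists when the starting point is fixed at zero.

**Theorem 3.** *Let $n\ge2$ and $\mathcal B=[-1,1]^n$. Suppose that $q(\mathbb X)=\mathbb R^n$ and that $H\succ0$ is generic.*

*(i) The least number $G^*$ of gradient layers in an exact schedule satisfies*
$$n2^{n-1}\le G^*\le rn2^{n-1}+O(\kappa n^3\log 2n\kappa).$$
*In particular, if $\kappa\le2$, then*
$$G^*=n2^{n-1}+O(n^3\log n).$$
*For bounded $\kappa$, the least exact depth is $\Theta(n2^n)$.*

*(ii) If $H$ also has the form (10), every schedule that returns $u^*(x_0)$ from $u^0=0$ for all $x_0\in\mathbb X$ has at least $n2^{n-2}$ gradient layers.*

*Proof.* (i) Every $F$ is the free set of a nondegenerate state. Indeed, prescribe $u_F^*=0$, $u_O^*=-\mathbf 1$, $g_F^*=0$ and $g_O^*=\mathbf 1$, and take $q=g^*-Hu^*$. Now apply Theorem 2, and Theorem 1 with all index sets and $\gamma=1$.

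(ii) Choose $F$ with $|O|$ even, and choose $b\in\{-1,1\}^O$ with zero sum. Then $H_{FO}b=0$. Set
$$q_F=-H_{FF}v,\qquad q_O=-Mb,$$
where $v$ is small and the scalar $M$ is large. The minimizer is $u_F^*=v$, $u_O^*=b$.

The points $y^k$ are bounded in terms of the schedule alone. For sufficiently large $M$, every gradient layer therefore outputs $b$ on $O$. A layer with $\alpha_k=0$ maps a pair of multiples of $b$ to a multiple of $b$, because clipping to $[-1,1]$ is odd. Since $u^0=0$, every $y_O^k$ is a multiple of $b$, and so $H_{FO}y_O^k=0$.

For sufficiently small $v$, the coordinates in $F$ are never clipped. Thus $u_F^k=v-p_k(H_{FF})v$, and exactness forces $p_K(H_{FF})=0$. By genericity,
$$\deg p_K\ge\sum_{F:\ n-|F|\text{ even}}|F|=n2^{n-2}.$$
∎

## 5. Examples

*Single-input plants.* The setting of Theorem 3 occurs in MPC for every Hessian, after scaling so that $H\succ I$. Take $n$ states, one input and horizon $N=n$. Let $A$ be the cyclic shift, $B$ the first unit vector, $Q=0$ and $R=1$. Then $x(N)=x_0+Cu$ for a permutation matrix $C$. The terminal weight $P=C(H-I)C^T$ gives Hessian $H$ and
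$$q(x_0)=(H-I)C^Tx_0.$$
This map is onto when $\mathbb X=\mathbb R^n$. The solution map then has $3^n$ regions, one for each face of the box.

*Equal weights.* In (10), let every $\xi_i=5/4$. Each $j\times j$ principal submatrix has its spectrum in $\{5/4,\ 5/4+j/(2n)\}$. On $[-1,1]^n$, Theorem 1 gives exact depth $O(n^3\log 2n)$. By Lemma 7 and Theorem 3, an arbitrarily small perturbation of $\xi$ raises the least exact depth to $\Theta(n2^n)$. The number of regions does not change.

*Tridiagonal Hessians.* Each principal submatrix of a tridiagonal matrix is a direct sum of submatrices indexed by intervals. The number of distinct eigenvalues is therefore at most
$$\sum_{j=1}^n j(n-j+1)=\frac{n(n+1)(n+2)}6.$$
On $[-1,1]^n$, depth $O(\sqrt\kappa\,n^4+\kappa n^3\log 2n\kappa)$ gives exactness for all linear terms.

## 6. Conclusions

The unfolded APGD network represents every strongly convex, box-constrained linear MPC law exactly, using only the true problem matrices and a fixed list of scalars. Its required depth is governed by the spectra of the principal submatrices of the Hessian. For generic Hessians with $\kappa\le2$ and arbitrary linear terms, we determined the optimal number of gradient evaluations up to an additive polynomial.

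Our lower bounds do not cover networks whose matrices are also trained. We also leave open whether the factor $r$ is needed when $\kappa>2$, and whether unrestricted scalar step sizes always suffice without momentum.
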